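# Sparsity and the time scale in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional linear model is called sparse if its coefficient function is a finite combination of the Karhunen–Loève eigenfunctions of the covariate. The regression does not depend on how time is parametrized, but the eigenfunctions do. We determine which regressions become sparse after a change of the time scale, and how many components they need. For a class of totally positive covariances that includes Brownian motion and the Ornstein–Uhlenbeck process, a coefficient function with $m$ sign changes is, under a necessary and sufficient nondegeneracy condition, generated exactly by the first $m+1$ eigenfunctions on some time scale. This is a converse of Sturm's oscillation theorem. For a generic coefficient function no time scale allows fewer components, consecutive or not. Without total positivity, we show that an arbitrarily small distortion of time produces exact sparsity. For Brownian motion we also find the minimax prediction error when the time scale is known only approximately.

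*AMS subject classifications:* primary 62H25; secondary 62J05, 45C05.

*Keywords:* Functional principal component analysis; Karhunen–Loève expansion; Sparsity; Time warping; Total positivity.

## 1. Introduction

This paper is concerned with the model $E(Y|X)=\alpha+\int\beta X$, where $Y$ is a scalar and $X$ is a random function on $\mathcal I=[0,1]$. Lee and Park [12] studied the case $\beta=\sum_{j\in J}\beta_j\psi_j$, where $\psi_j$ are the Karhunen–Loève eigenfunctions of $X$ and $J$ is an unknown set, not necessarily consecutive. For fixed finite $J$ they obtained the $\sqrt n$-rate, and they remarked that the assumption restricts the process $X$. It also involves the clock. A change of the time variable leaves the regression as it is and changes every $\psi_j$. For registered curves, such as the temperature curves in [12], the common time scale is a matter of convention. We therefore ask: *which regressions are sparse on some time scale, and how small can $J$ be made?*

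We first treat totally positive covariance functions, for which the answer is a count of sign changes. We characterize the functions $\beta$ that are sparse on some time scale. If such a function has $m$ sign changes, then $J\subset\{1,\ldots,m+1\}$ can be achieved, and generically $|J|\le m$ cannot. We then drop total positivity, and show that a regular $\beta$ is exactly sparse on time scales arbitrarily close to the given one. Thus the $\sqrt n$-rate comes from knowing the right time scale. For Brownian motion we determine how accurately it must be known.

The closest statistical work is that of Iao and Müller [7]. They proposed choosing the measure that defines the eigenbasis by cross-validation, and found gains in prediction numerically. A choice of measure is equivalent to a choice of time scale, and Theorem 1 identifies the model that results when the positive weight is unrestricted. Chen et al. [2] optimized weights in $L_2$ distances between curves. Cook and Su [3] estimated a rescaling of finitely many predictors in an envelope model.

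On the analytic side, the theory of Sturm, Kellogg [11] and Gantmacher and Krein [4] bounds the number of zeros of a combination of eigenfunctions for a given weight. We use it to solve the inverse problem. The case $m=0$ is the familiar recovery of a mass density from one mode of vibration, see [5]. Tabachnikov [16] proved a different converse, in which a function with many sign changes is reparametrized to be orthogonal to a fixed Chebyshev system. That requires finitely many equations. Our problem has infinitely many, and the system itself depends on the unknown parametrization. To our knowledge the representation for $m\ge1$, its optimality, and the result for general covariances are new.

Section 2 contains the results for totally positive covariances, and Section 3 those for general ones. Section 4 deals with prediction, and Section 5 with some remaining questions. The proofs are collected in the Appendix.

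## 2. Model and theory

### 2.1. Sparse functional linear model on a general time scale

Let $X$ have a continuous mean and a continuous covariance function $K$, and write $K\xi=\int K(\cdot,v)\xi(v)\,dv$. The model is

$$Y_i=\alpha+\int_{\mathcal I}\beta X_i+\varepsilon_i,\qquad 1\le i\le n,\tag{2.1}$$

where $\beta\ne0$ is integrable, $X_i$ are i.i.d. copies of $X$, and the errors are i.i.d. with mean zero and variance $\sigma^2$, independent of the $X_i$.

A *weight* is an integrable function $w$ that is positive almost everywhere. It defines the time scale $h(u)=\int_0^uw\big/\int_0^1w$. Let $\pi_1(w)\ge\pi_2(w)\ge\cdots>0$ and $\psi_j^w$ be given by

$$K(w\psi_j^w)=\pi_j(w)\psi_j^w,\qquad \int\psi_j^w\psi_l^w\,w=\delta_{jl}.$$

We omit $w$ when $w\equiv1$. If $\int w=1$, the covariate $X\circ h^{-1}$ has the Karhunen–Loève basis $\psi_j^w\circ h^{-1}$, and its coefficient function is $(\beta/w)\circ h^{-1}$. Hence the model is sparse on the time scale $h$ exactly when

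$$\beta=w\sum_{j\in J}b_j\psi_j^w\quad\text{a.e.},\qquad J\text{ finite},\quad b_j\neq0.\tag{2.2}$$

Multiplying $w$ by a constant does not affect this property. The same equation expresses sparsity for the rescaled covariate $w^{1/2}X$, so our results apply to pointwise rescaling as well.

### 2.2. Conditions on the covariance function

Put $e(u)=u^{p_0}(1-u)^{p_1}$, where $p_i=1$ if $K(i,i)=0$ and $p_i=0$ otherwise. We assume the following.

(C1) $K>0$ on $(0,1)^2$. For all $u_1<\cdots<u_N$ and $v_1<\cdots<v_N$ in $(0,1)$, we have $\det[K(u_i,v_j)]\ge0$, with strict inequality if $u_i=v_i$ for all $i$.

(C2) $K(u,v)+c_K|u-v|$ belongs to $C^2(\mathcal I^2)$ for some constant $c_K\ge0$.

(C3) For $0<u<1$, the ratio $K(u,v)/K(1/2,v)$ has limits $g_0(u)$ as $v\downarrow0$ and $g_1(u)$ as $v\uparrow1$. Both limits are bounded and exceed a positive multiple of $e$. The function $\rho=g_1/g_0$ has a positive continuous derivative on $(0,1)$.

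Condition (C1) is classical. It holds for Brownian motion, the Brownian bridge, and the Ornstein–Uhlenbeck, Gaussian and half-integer Matérn covariances, see [4,10]. All of these satisfy (C2). They also satisfy (C3), since up to constants $(g_0,g_1)$ equals $(1,u)$ for Brownian motion, $(1-u,u)$ for the bridge, and $(K(u,0),K(u,1))$ in the stationary cases.

### 2.3. Representation by the leading components

For $z=(z_1,\ldots,z_m)$ with $0<z_1<\cdots<z_m<1$, where $m\ge0$, define

$$P_z(u)=e(u)\prod_{i=1}^m(z_i-u).$$

**Theorem 1.** *Assume* (C1)–(C3). *Then* (2.2) *holds for some weight if and only if*

$$\beta=\pm\,qP_z\quad\text{for some }m\ge0,\text{ some }z\text{ and some weight }q.\tag{2.3}$$

*In that case,* (i) *there is a weight $w$ for which* (2.2) *holds with $J\subset\{1,\ldots,m+1\}$, and $w/q$ is continuous and positive on $\mathcal I$;* (ii) *every representation* (2.2) *has $\max J\ge m+1$.*

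Suppose that $\beta\in C^1(\mathcal I)$ has only simple zeros, and vanishes at an endpoint exactly when $e$ does. Then $q$ is continuous and positive, so the time change in (i) is a $C^1$ diffeomorphism. On the other hand, a function that vanishes on an interval is not sparse on any time scale. Under (C1)–(C3), sparsity in the Karhunen–Loève basis therefore excludes the local sparsity studied in [8].

For $m=0$ the solution is $w=\beta/K\beta$. For example, if $X$ is Brownian motion and $\beta(u)=u$, all the ordinary Karhunen–Loève coefficients of $\beta$ are nonzero, while one component suffices for $w(u)=1/(3-u^2)$. For $m\ge1$ we obtain $w$ as a fixed point. The main work is to prevent its mass from concentrating at isolated points.

Positivity conditions cannot be omitted. If $K$ takes a negative value, then $K\beta$ is negative somewhere for some positive $\beta$, and this $\beta$ has no representation with $|J|=1$.

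### 2.4. Optimality when $J$ is not consecutive

Part (ii) of Theorem 1 bounds $\max J$, whereas sparsity in [12] is measured by $|J|$. These can be very different: $\psi_{m+1}$ has $m$ sign changes and needs one component. The next theorem shows that such cases are exceptional, even when the time scale may be adapted to $\beta$. Let $\mathcal Z_m\subset\mathbb R^m$ be the open set of the vectors $z$ above.

**Theorem 2.** *Assume* (C1)–(C3) *and let $m\ge1$. For all $(\varphi,z)$ outside a meagre subset of $C(\mathcal I)\times\mathcal Z_m$, the minimum of $|J|$ over all weights and all representations* (2.2) *of $\beta=\exp(\varphi)P_z$ equals $m+1$.*

The eigenvalues are simple under (C1), so $|J|$ is also the number of steps after which population partial least squares terminates, see [6]. Hence $m+1$ is generically the smallest number of partial least squares components that any rescaling of the covariate can achieve.

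## 3. General covariance functions

We now drop total positivity. Let $\mathcal D$ be the set of finite linear combinations of the $\psi_j$, and assume

(D) For some $2\le p<\infty$, $K$ is a compact operator from $L_p(\mathcal I)$ into $C^1(\mathcal I)$, and $\mathcal D$ is dense in $L_p(\mathcal I)$.

The eigenvalues need not be simple. Let $\mathcal E$ be the closure of $\mathcal D$ in $C^1(\mathcal I)$.

**Theorem 3.** *Assume* (D). *Let $\beta=r\beta_0$, where $r$ is continuous and positive on $\mathcal I$, and $\beta_0\in\mathcal E$ satisfies $\beta_0'(x)\ne0$ whenever $\beta_0(x)=0$. Then, for every $\epsilon>0$,* (2.2) *holds for a continuous weight with $\|w/r-1\|_\infty\le\epsilon$.*

Truncating the expansion of $\beta$ changes the regression slightly. Theorem 3 keeps the regression unchanged and, for $r\equiv1$, changes the time scale slightly.

As an example, take the untruncated version of the simulation design of [12], where $\psi_1\equiv1$, $\psi_{j+1}(u)=\sqrt2\cos(j\pi u)$ and $\pi_j=cj^{-a}$ with $a>1$. Then $(K\xi)'$ is the convolution of the even periodic extension of $\xi$ with a sine series whose coefficients are eventually monotone and of order $j^{1-a}$. This series is square integrable if $a>3/2$, and is $O(|u|^{a-2})$ otherwise, by Abel summation. Thus (D) holds for $p>\max\{2,1/(a-1)\}$.

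In this example Fejér's theorem gives $\mathcal E=\{f\in C^1:f'(0)=f'(1)=0\}$. Any $\beta\in C^1$ with simple zeros and $\beta(0)\beta(1)\ne0$ can be modified near the endpoints to give $\beta_0$, with $r$ as close to $1$ as we please. Every such $\beta$ is therefore sparse on time scales arbitrarily close to the identity in $C^1$.

## 4. Prediction when the time scale is uncertain

Suppose that $q$ is continuous and positive, that $\int EX^4<\infty$, and that the weight in Theorem 1(i) is known. In $L_2(w)$ the sample covariance operator has error $O_p(n^{-1/2})$. So does its leading spectral projection of rank $m+1$, because $\pi_{m+1}(w)>\pi_{m+2}(w)$. Regression on $m+1$ principal components then estimates $\beta$ at the $\sqrt n$-rate. Since these functions $\beta$ form a nonparametric class, the weight must carry much of the information.

To quantify this, let $X$ be standard Brownian motion, $\alpha=0$ and $\varepsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$. Fix $k\ge1$. Let $\mathcal B(\delta)$ consist of those $\beta$ with $\int\beta^2\le4$ that satisfy (2.2) with $J\subset\{1,\ldots,k\}$, for some weight such that

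$$\int w=1,\qquad 1/2\le w\le2,\qquad \sup_u|h(u)-u|\le\delta.$$

Write $\|\beta\|_K^2=\operatorname{var}(\int\beta X)$.

**Theorem 4.** *Uniformly for $n\ge1$ and $0\le\delta\le1$, with constants depending only on $k$ and $\sigma$,*

$$\inf_{\hat\beta}\sup_{\beta\in\mathcal B(\delta)}E\|\hat\beta-\beta\|_K^2\asymp n^{-1}+\min\{\delta^2,n^{-2/3}\}.$$

The rate $n^{-2/3}$ is the usual one over an $L_2$ ball for these eigenvalues, compare [1]. Thus the parametric rate survives exactly when the timing error is $O(n^{-1/2})$. A timing error of order $n^{-1/3}$ removes the whole gain in rate due to sparsity.

## 5. Concluding remarks

Under (C1)–(C3), regression on $M$ leading components with a free time scale is regression under a shape constraint. By Theorem 1, its coefficient functions are precisely those of the form (2.3) with at most $M-1$ sign changes. By Theorem 2, selecting non-consecutive components generically gives no further reduction in their number.

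The time scale in Theorem 1 depends on $\beta$, and we have not proposed an estimator of it. It is unique for $m=0$, and we do not know whether it is unique for $m\ge1$. Theorem 3 gives no bound on $|J|$ in terms of $\epsilon$.

## Appendix

Let $H$ be the reproducing kernel Hilbert space of $K$, and put $\kappa=\max_uK(u,u)$. Then $\|f\|_\infty^2\le\kappa\|f\|_H^2$, and bounded subsets of $H$ are relatively compact in $C(\mathcal I)$.

For integrable $w\ge0$, define $T_wf=K(wf)$. This is a compact nonnegative operator on $H$, with

$$\langle T_wf,g\rangle_H=\int fgw,\qquad \|T_w-T_{\tilde w}\|\le\kappa\|w-\tilde w\|_1.\tag{A.1}$$

For a weight, $T_w$ is injective and has eigenpairs $(\pi_j(w),\psi_j^w)$. We write $\pi_j(w)$ for its eigenvalues for any $w\ge0$. By the min–max principle, they are nondecreasing and positively homogeneous in $w$. Under (C1) they are all positive if $w>0$ a.e. on some interval, because the functions $K(\cdot,v)$, $0<v<1$, are linearly independent.

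Under (C2), for $\xi\in L_1$ the function $K\xi$ has an absolutely continuous derivative, and

$$(K\xi)''=-2c_K\xi+\text{a continuous function bounded by }C\|\xi\|_1.\tag{A.2}$$

Also, $K\xi$ vanishes at the zeros of $e$.

We use two classical facts.

(F1) Under (C1) the eigenvalues $\pi_j(w)$ of a weight are simple. A nonzero combination of $\psi_1^w,\ldots,\psi_N^w$ has at most $N-1$ zeros in $(0,1)$, where a zero without a sign change counts twice. This is the theorem of Kellogg and Gantmacher–Krein [4,11,13], applied to the kernel $K(h^{-1}(\cdot),h^{-1}(\cdot))$.

(F2) Let $A$ be a matrix whose minors are all nonnegative. Then $Ax$ has no more sign changes than $x$, zero entries being discarded. If the two numbers are equal and $Ax\neq0$, the first nonzero entries of $Ax$ and $x$ have the same sign [10,14]. Consequently, if the entries of $Ax$ alternate strictly, their string of signs is a subsequence of the signs of $x$.

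### A.1. Proof of Theorem 1

Suppose that (2.2) holds, and put $f=\sum_{j\in J}b_j\psi_j^w$. By (F1), $f$ has finitely many zeros and changes sign at points $z_1<\cdots<z_m$, with $m\le\max J-1$. Since $f\in C^1(\mathcal I)$ vanishes at every zero of $P_z$, the ratio $f/P_z$ is bounded. It has one sign and is nonzero a.e. Thus (2.3) holds with $q=w|f/P_z|$. As $\beta$ determines $m$, this also proves (ii).

For the converse, fix $z$, put $z_0=0$ and $z_{m+1}=1$, and choose compact intervals $A_i\subset(z_i,z_{i+1})$ of positive length for $0\le i\le m$.

**Lemma 1.** *There is a constant $c_0>0$, depending only on $K$, $z$ and the $A_i$, with the following property. Let $f=K\xi$, where $\xi\in L_1$ changes sign at most $m$ times. Suppose that $f(z_i)=0$ for $1\le i\le m$, and that $(-1)^if(s_i)\ge\eta>0$ at some points $s_i\in A_i$, $0\le i\le m$. Then $|f|\ge c_0\eta|P_z|$ on $\mathcal I$.*

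**Proof.** Let $S_N$ be the alternating string $(+,-,\ldots)$ of length $N$. We say that a function *shows* a string if it takes these strict signs at increasing points of $(0,1)$.

Split $(0,1)$ into consecutive intervals $B_0,\ldots,B_l$, $l\le m$, on each of which $\xi$ has one sign. Put $G_i=K(|\xi|1_{B_i})$, so that $f=\sum\pm G_i$. Consider the matrix of values of $g_0,G_0,\ldots,G_l,g_1$ at increasing points. Its minors are integrals of limits of positive multiples of minors of $K$, so they are nonnegative.

Since $f$ shows $S_{m+1}$, (F2) gives $l=m$ and $f=\sum(-1)^iG_i$. It also gives, for all real $x$ and $y$:

(a) $f+yg_1$ does not show $-S_{m+2}$;

(b) $f+xg_0$ does not show $S_{m+2}$;

(c) $f+xg_0+yg_1$ does not show $S_{m+3}$.

Indeed, each of these strings is as long as the corresponding list of coefficients, and has a minus sign in the position of $G_0$.

For $1\le i\le m$ put $\ell_i=g_1-\rho(z_i)g_0$, which has the sign of $u-z_i$. Let $U$ be a common bound for $g_0$, $g_1$ and the $|\ell_i|$, and put $\tau=\eta/(2U)$. Adding $\pm\tau$ times one of these functions to $f$ does not change the signs at $s_0,\ldots,s_m$. Therefore (a) and (b) imply

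$$f\ge\tau g_1\ \text{ on }(0,s_0],\qquad(-1)^mf\ge\tau g_0\ \text{ on }[s_m,1).\tag{A.3}$$

Next, put $F=(-1)^if-\tau\ell_i$. Then $F(s_{i-1})<0$, $F(z_i)=0$ and $F(s_i)>0$. Suppose that $F(u)<0$ for some $u\in(z_i,s_i)$. For small $t>0$, the function $F+tg_0$ has signs $-,+,-,+$ at $s_{i-1},z_i,u,s_i$, and has the signs of $F$ at the other $s_j$. Hence $(-1)^i(F+tg_0)$ shows $S_{m+3}$, contrary to (c). In the same way, using $F-tg_0$, we see that $F(u)>0$ is impossible for $u\in(s_{i-1},z_i)$. Thus

$$|f|\ge\tau|\ell_i|\quad\text{on }[s_{i-1},s_i].\tag{A.4}$$

By (C3), there is $c>0$ such that $g_0,g_1\ge ce$, and $|\ell_i(u)|\ge c|u-z_i|$ on the convex hull of $A_{i-1}\cup A_i$. Since $|P_z|\le e$ and $|P_z(u)|\le|u-z_i|$, the lemma follows from (A.3) and (A.4). □

**Proof of (i).** We may assume $\beta=qP_z$. For a weight $w$, let $V_w$ be the span of $\psi_1^w,\ldots,\psi_{m+1}^w$. By (F1), the elements of $V_w$ that vanish at $z_1,\ldots,z_m$ form a line. Its nonzero elements change sign at these points and have no other zeros in $(0,1)$. Let $f_w$ be the one that has the sign of $P_z$ and $\|f_w\|_\infty=1$. By (A.1),

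$$\kappa^{-1}\le\|f_w\|_H^2\le\pi_{m+1}(w)^{-1}\int f_w^2w.\tag{A.5}$$

We seek $w$ with $w=\beta/f_w$, and first solve a truncated equation. For $0<\delta<1$, define

$$\mathcal W=\{w\in L_1:|\beta|\le w\le q/\delta\},\qquad \Phi(w)=\frac{|\beta|}{\max\{|f_w|,\delta|P_z|\}}.$$

The set $\mathcal W$ is nonempty, closed and convex, and $\Phi$ maps it into itself because $|P_z|\le1$. By (A.5),

$$\|f_w\|_H^2\le\frac{\|q\|_1}{\delta\,\pi_{m+1}(|\beta|)}\qquad\text{for }w\in\mathcal W.$$

Hence the functions $f_w$ lie in a compact subset of $C(\mathcal I)$.

If $w_n\to w$ in $\mathcal W$, the projections onto $V_{w_n}$ converge in norm to the projection onto $V_w$, by (A.1) and (F1). Every subsequence of $f_{w_n}$ therefore has a further subsequence that converges in $H$ to an element of $V_w$. This element has the defining properties of $f_w$, so $f_{w_n}\to f_w$.

By dominated convergence, the map $f\mapsto|\beta|/\max\{|f|,\delta|P_z|\}$ is continuous from $C(\mathcal I)$ to $L_1$. Thus $\Phi$ is continuous and has relatively compact range. Schauder's theorem gives a fixed point $w$. Write $f=f_w$.

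We now show that the truncation is inactive for small $\delta$. Since $f^2w\le|\beta|$, (A.5) gives $\pi_{m+1}(w)\le\kappa\|\beta\|_1$. Put $M_i=\max\{\delta,\max_{A_i}|f|\}$. Then $w\ge|\beta|1_{A_i}/M_i$, so $\pi_{m+1}(w)\ge\pi_{m+1}(|\beta|1_{A_i})/M_i$. It follows that

$$M_i\ge\eta:=\frac{\min_{0\le j\le m}\pi_{m+1}(|\beta|1_{A_j})}{\kappa\|\beta\|_1}>0.$$

Neither $\eta$ nor $c_0$ depends on $\delta$, so we may take $\delta<\min\{1,\eta,c_0\eta\}$. Then $(-1)^if(s_i)\ge\eta$ for some $s_i\in A_i$.

Moreover, $f=K(wf^*)$ for some $f^*\in V_w$, and $wf^*$ has at most $m$ sign changes by (F1). Lemma 1 gives $|f|\ge c_0\eta|P_z|\ge\delta|P_z|$. Hence $w=\beta/f$, which is (2.2) with $J\subset\{1,\ldots,m+1\}$. Finally, $q/w=f/P_z$ is continuous because $f\in C^1(\mathcal I)$, and it is at least $c_0\eta$. □

### A.2. Proof of Theorem 2

We first show that only regular weights can occur.

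**Lemma 2.** *Suppose that $\beta=\exp(\varphi)P_z$, with $\varphi\in C(\mathcal I)$, satisfies* (2.2), *and put $f=\sum_{j\in J}b_j\psi_j^w$. Then $f/P_z$ and $w$ have continuous positive versions on $\mathcal I$.*

**Proof.** Write $f=K(wf^*)$, where $f^*=\sum_{j\in J}b_j\psi_j^w/\pi_j(w)$. Both $f$ and $f^*$ belong to $C^1(\mathcal I)$ and vanish at the zeros of $e$. The function $f$ has the sign of $P_z$ a.e., so it also vanishes at each $z_i$.

Since $w=|\beta/f|$ is integrable, it cannot exceed a positive multiple of $|u-x|^{-1}$ on a one-sided neighborhood of any point $x$. Hence $f$ has no zeros other than those of $P_z$. For the same reason, at a zero $x$ of $P_z$ we cannot have $f(u)=O((u-x)^2)$ on either side.

Suppose that $f'(x)=0$ at such a zero. If $c_Kf^*(x)=0$, then (A.2) gives $|f''(u)|\le C\{1+|u-x|w(u)\}$. Thus $f'(u)=O(|u-x|)$ and $f(u)=O((u-x)^2)$, a contradiction.

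If $c_Kf^*(x)\ne0$, then $x$ is one of the $z_i$. By (A.2), $f''$ is bounded above or bounded below near $x$, say $f''\ge-C$. Then $f(u)\ge-C(u-x)^2/2$ near $x$. On the side of $x$ where $f\le0$, this gives the same contradiction.

All zeros of $f$ are therefore simple, and the lemma follows. □

**Proof of Theorem 2.** By Theorem 1, it suffices to show that, for each of the countably many $J$ with $s=|J|\le m$, the pairs $(\varphi,z)$ admitting (2.2) form a meagre set. By Lemma 2 and rescaling, we may take $w=\exp(\omega)$ with $\omega$ in $C_0=\{\omega\in C(\mathcal I):\omega(0)=0\}$.

The map $\omega\mapsto T_w$ is smooth and the eigenvalues are simple. Hence $C_0$ is covered by countably many open sets $\mathcal O$ on which $\pi_j(w)$ and $\psi_j^w\in H$, $j\in J$, can be chosen to depend smoothly on $\omega$. By (A.2) and the identity $\psi_j^w=K(w\psi_j^w)/\pi_j(w)$, the map

$$(\omega,b)\mapsto f=\sum_{j\in J}b_j\psi_j^w$$

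is smooth from $\mathcal O\times\mathbb R^s$ into $C^2(\mathcal I)$.

Let $\mathcal U$ be the set of $(\omega,b)$ for which $f=rP_z$, with $z\in\mathcal Z_m$ and $r$ continuous and positive. Simple zeros are stable under $C^1$ perturbations, and every $f$ vanishes at the zeros of $e$. Thus $\mathcal U$ is open, and $z$ is a $C^1$ function on $\mathcal U$ by the implicit function theorem. Partial fractions give

$$r(u)=\sum_{x:P_z(x)=0}\frac1{P_z'(x)}\int_0^1f'(x+t(u-x))\,dt.\tag{A.6}$$

The right hand side defines a $C^1$ map of $(f,z)\in C^2(\mathcal I)\times\mathcal Z_m$ into $C(\mathcal I)$. Its derivative in $f$ is bounded for the $C^1$ norm, and hence is compact on $C^2(\mathcal I)$. Its derivative in $z$ has finite rank.

It follows that

$$\Gamma(\omega,b)=(\omega+\log r,\ z)$$

is a $C^1$ map from $\mathcal U$ to $C(\mathcal I)\times\mathbb R^m$, whose derivative is a compact perturbation of $(\dot\omega,\dot b)\mapsto(\dot\omega,0)$. The latter operator has a kernel of dimension $s$ and a cokernel of dimension $m+1$. So $\Gamma$ is a Fredholm map of index $s-m-1<0$, and its derivative is nowhere surjective.

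By Smale's theorem [15], the critical values of a $C^1$ Fredholm map of negative index, defined on an open subset of a separable Banach space, form a meagre set. Hence $\Gamma(\mathcal U)$ is meagre. Every $(\varphi,z)$ that admits (2.2) with this $J$ lies in one of these countably many images. □

### A.3. Proof of Theorem 3

We may assume $\epsilon<1$. The zero set $Z$ of $\beta_0$ is finite. Let $Rf$ denote the restriction of $f$ to $Z$. On $\{f\in C^1:Rf=0\}$, the map $f\mapsto f/\beta_0$ is bounded into $C(\mathcal I)$.

We have $K\mathcal D=\mathcal D$ and $K(L_p)\subset\mathcal E$. The space $L=R\mathcal E$ is finite-dimensional, so it equals $R\mathcal D$. Choose $\xi_1,\ldots,\xi_d\in\mathcal D$ such that $RK\xi_1,\ldots,RK\xi_d$ is a basis of $L$.

Approximate $\beta_0$ by an element of $\mathcal D$ and subtract a small combination of the $K\xi_i$. This gives $\xi_0\in\mathcal D$ with $RK\xi_0=0$ and with $K\xi_0$ as close to $\beta_0$ in $C^1$ as we wish. Put

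$$\mathcal C=\{K\xi:\ \|\xi-\xi_0\|_p\le\gamma,\ RK\xi=0\}.$$

This set is nonempty and convex. It is compact in $C^1$, being the image of a weakly compact set under a compact operator. For suitable $\xi_0$ and small $\gamma>0$, we have $\|\beta_0/f-1\|_\infty\le\epsilon$ for all $f\in\mathcal C$. Then $w_f=\beta/f$ is a continuous positive weight with $\|w_f/r-1\|_\infty\le\epsilon$, and it depends continuously on $f$.

We claim that, for any $\xi\in L_p$ and $\eta>0$, there is a continuous map $f\mapsto a_f$ from $\mathcal C$ to $H$ such that $a_f$ is a finite combination of the $\psi_j^{w_f}$ and

$$\|w_fa_f-\xi\|_p<\eta\quad\text{for all }f\in\mathcal C.\tag{A.7}$$

Indeed, the density of $\mathcal D$ and a finite partition of unity on $\mathcal C$ give a continuous map $f\mapsto y_f$, into a finite-dimensional subspace of $\mathcal D$, with $\|w_fy_f-\xi\|_p<\eta/2$. Let $\chi$ be continuous and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put

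$$a_f=\chi(T_{w_f}/t)\,y_f.$$

This is continuous in $f$ by (A.1), and it is a finite combination of eigenfunctions because $T_{w_f}$ is compact. Since $T_{w_f}$ is injective, $\|a_f-y_f\|_H$ decreases to zero as $t\downarrow0$. The convergence is uniform on $\mathcal C$ by Dini's theorem, which proves the claim.

Apply the claim to $\xi_0,\ldots,\xi_d$ to obtain $a_{0,f},\ldots,a_{d,f}$. The vectors $RK(w_fa_{i,f})$ lie in $L$ and are within $O(\eta)$ of $RK\xi_i$, uniformly in $f$. For small $\eta$ there are therefore unique coefficients $c_i(f)$, continuous in $f$ and uniformly $O(\eta)$, such that

$$\bar a_f=a_{0,f}-\sum_{i=1}^dc_i(f)a_{i,f}\quad\text{satisfies}\quad RK(w_f\bar a_f)=0.$$

By (A.7), $\|w_f\bar a_f-\xi_0\|_p=O(\eta)$. For small $\eta$, the map $f\mapsto K(w_f\bar a_f)$ thus sends $\mathcal C$ continuously into itself, and Schauder's theorem gives a fixed point $f=T_{w_f}\bar a_f$. This $f$ is a finite combination of the $\psi_j^{w_f}$, and $\beta=w_ff$. □

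### A.4. Proof of Theorem 4

Here $\|f\|_H^2=\int(f')^2$, $\|\beta\|_K=\|K\beta\|_H$, $\pi_j\asymp j^{-2}$ and $\psi_1(u)=\sqrt2\sin(\pi u/2)$.

For the upper bound, put $\zeta_{ij}=\int X_i\psi_j$ and $\beta_j=\int\beta\psi_j$, and define

$$\hat\beta_N=\sum_{j\le N}(n\pi_j)^{-1}\sum_{i=1}^nY_i\zeta_{ij}\,\psi_j.$$

Normality gives $E(Y_i^2\zeta_{ij}^2)\le3\pi_jEY_i^2$. Hence

$$E\|\hat\beta_N-\beta\|_K^2\le CN/n+\sum_{j>N}\pi_j\beta_j^2.\tag{A.8}$$

The choice $N=\lceil n^{1/3}\rceil$ gives the bound $Cn^{-2/3}$.

Now take $N=k$, and let $\Pi_w$ be the projection in $H$ onto the span of $\psi_1^w,\ldots,\psi_k^w$. Integration by parts gives

$$|\langle(T_w-T_1)f,g\rangle_H|=\Big|\int(fg)'(u)\{h(u)-u\}\,du\Big|\le2\delta\|f\|_H\|g\|_H.$$

Since $\pi_k>\pi_{k+1}$, it follows that $\|\Pi_w-\Pi_1\|\le C\delta$. By (2.2), $\Pi_wK\beta=K\beta$. The last term of (A.8) thus equals $\|(\Pi_w-\Pi_1)K\beta\|_H^2\le C\delta^2$. Taking the better of the two choices of $N$ proves the upper bound.

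For the lower bound, the parametric family $\{b\psi_1:1\le b\le2\}\subset\mathcal B(0)$ gives the term $n^{-1}$. For $\delta>0$, put $M=\lceil\max\{\delta^{-1},n^{1/3}\}\rceil$ and divide $[1/2,1]$ into $M$ intervals of length $\Delta=1/(2M)$. Let $\chi_l$ equal $1$ on the first half of the $l$th interval, $-1$ on its second half, and $0$ elsewhere. For $\theta\in\{0,1\}^M$ and a small constant $\gamma>0$, define

$$\xi_\theta=\gamma\sum_l\theta_l\chi_l,\qquad\beta_\theta=\psi_1+\xi_\theta,\qquad Q_\theta(u)=\int_0^u\xi_\theta.$$

Then $|Q_\theta|\le\gamma\Delta$ and $K\xi_\theta(u)=-\int_0^uQ_\theta$. Both functions vanish on $[0,1/2]$, and $\psi_1\ge1$ on $[1/2,1]$. Hence

$$w_\theta:=\frac{\pi_1\beta_\theta}{K\beta_\theta}=1+\frac{\xi_\theta}{\psi_1}+O(\gamma\Delta),\qquad\int_0^uw_\theta=u+O(\gamma\Delta),$$

where the second relation follows by integration by parts.

The function $K\beta_\theta$ is an eigenfunction of $T_{w_\theta}$ and is positive on $(0,1]$. By (F1) and orthogonality, it is the first one. After normalizing $w_\theta$, we conclude that $\beta_\theta\in\mathcal B(\delta)$ for all $\theta$, provided that $\gamma$ is small.

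Finally,

$$\|\beta_\theta-\beta_{\theta'}\|_K^2=\int(Q_\theta-Q_{\theta'})^2=\frac{\gamma^2\Delta^3}{12}\sum_l|\theta_l-\theta_l'|.$$

When $\theta$ and $\theta'$ differ in one coordinate, the Kullback–Leibler divergence between the two samples is $n\gamma^2\Delta^3/(24\sigma^2)$, which is bounded. Assouad's lemma [17, Chapter 2] gives a lower bound of order $M\Delta^3\asymp\min\{\delta^2,n^{-2/3}\}$. □
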